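# NESTED SECULAR EQUATIONS AND THE COST OF ONE EIGENVALUE OF A SPARSE SYMMETRIC MATRIX

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Newton's method is applied to nested matrix secular equations to compute any prescribed eigenvalue of a real symmetric $n\times n$ matrix of norm at most one. For tridiagonal matrices, and more generally for fixed bandwidth or treewidth, we reach absolute error $\varepsilon$ in $O(n\log\log(1/\varepsilon))$ exact arithmetic operations and comparisons, where bisection takes order $n\log(1/\varepsilon)$. For matrices with a planar graph and $\varepsilon\ge 2^{-n}$, the cost is that of $O(\log\log(1/\varepsilon))$ nested dissection factorizations. The methods are deterministic, need no initial approximation, and have bounds independent of the gaps between eigenvalues. We also show that the "middle way" for the scalar secular equation converges from every point between two consecutive poles.

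## 1. INTRODUCTION

Many algorithms for the symmetric eigenproblem eliminate most of the unknowns and solve the secular equation that remains. For a positive rank-one modification of a diagonal matrix ([8]), this equation is

$$(1)\qquad f(t)=1+\sum_{j=1}^n\frac{\zeta_j^2}{d_j-t}=0 .$$

Melman ([20]) proved the convergence of several second-order methods for (1) by comparing them with Newton's method for an equivalent equation, on an interval where the latter cannot fail. Such an interval is available because the poles are known and separate the roots.

For a general symmetric matrix, elimination leads to a matrix secular equation (see, e.g., [1, 16]),

$$(2)\qquad \det\Big(t\tilde M-\tilde K+\sum_j\frac{z_jz_j^T}{d_j-t}\Big)=0 .$$

Its poles are the eigenvalues of the eliminated block. They are unknown, and any number of them may crowd around the root. The standard method with a guarantee for the $k$th eigenvalue is therefore still bisection ([2, 10, 14]), which gains one bit per factorization. We show that the cost of a quadratically convergent method can be guaranteed as well, whatever the spectrum.

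Throughout, $A$ is real and symmetric of order $n$, $\|A\|_2\le1$, $0<\varepsilon\le 1/4$, and

$$L=\lceil\log_2\log_2(1/\varepsilon)\rceil .$$

We count exact operations $+,-,\times,/$ and comparisons. Let $\omega\in(2,3]$ be such that matrices of order $p$ can be multiplied in $O(p^\omega)$ operations. The orders of the costs of computing the $k$th eigenvalue to within $\varepsilon$, for any $k$, are as follows.

| Graph of $A$ | Bisection | This paper |
|---|---|---|
| path, tree, fixed bandwidth or treewidth | $n\log(1/\varepsilon)$ | $nL$ |
| planar | $n^{\omega/2}\log(1/\varepsilon)$ | $n^{\omega/2}L$ |
| three-dimensional cubic grid | $n^{2\omega/3}\log(1/\varepsilon)$ | $n^{2\omega/3}L$ |

The last two rows assume $\varepsilon\ge2^{-n}$; Theorem 4.3 gives a bound for all $\varepsilon$.

Newton steps have been used to accelerate tridiagonal bisection, notably by Pan and Linzer ([23]). Bounds proportional to $L$ are known from polynomial rootfinding ([4, 24, 25]), but they carry further factors that grow with $n$. For instance, [24] gives all eigenvalues of a tridiagonal matrix in $O(n\log^2n\,(\log n+L))$ operations; see also [28]. For one eigenvalue and $\varepsilon=1/n$, these bounds do not improve on the $n\log n$ of bisection, whereas ours is $O(n\log\log n)$. We know of no earlier $O(nL)$ bound, even for tridiagonal matrices.

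Our Newton step is that of Ruhe's method of successive linear problems ([26]). Newton's method for Schur complements appears in [16], and multilevel condensation in [3]. From selection algorithms we borrow pruning at a median ([5, 19]), tests that become cheaper as a search proceeds ([12]) and the sampling of sorted lists ([13]). The new ingredients are ways of choosing the eliminations so that the poles provably avoid the unknown root, and a schedule under which the large levels are seldom recomputed. We do not consider eigenvectors or rounding errors, and the constants have not been tuned for practical use.

Finally, we return to (1). For Li's "middle way" ([17]), the analysis in [20] guarantees convergence only from points close enough to the root. We prove that this restriction is unnecessary.

Preliminary results are collected in §2. Bounded treewidth is treated in §3, small separators in §4, and the middle way in §5.

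## 2. PRELIMINARY RESULTS

*Notation.* A *pencil* is a function $P(t)=tM-K$, with $K$ symmetric and $M$ symmetric positive definite. Its eigenvalues are $\lambda_1(P)\le\lambda_2(P)\le\cdots$. The $j$th largest eigenvalue of a symmetric matrix $F$ is $\theta_j(F)$. By Sylvester's law, $\theta_j(P(t))$ has the sign of $t-\lambda_j(P)$. Computing the inertia of $P(t)$, which we call a *count*, therefore compares $t$ with $\lambda_j(P)$. We write $\|x\|_M=(x^TMx)^{1/2}$ and $\|G\|_M=\|M^{-1/2}GM^{-1/2}\|_2$.

Let the indices be split into sets $E$ and $R$, with $F_{EE}$ nonsingular. We denote by $X_F$ the matrix that extends a vector given on $R$ to the unique $x$ with $(Fx)_E=0$. The Schur complement is $F/E=X_F^TFX_F$. The function $P(t)/E$ has the form of the matrix in (2), and differentiation shows that its linear Taylor approximation at $c$ is

$$(3)\qquad P^+(t)=X^TP(t)X,\qquad X=X_{P(c)} .$$

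We call (3) the *Newton pencil* at $c$. Its leading coefficient $M^+=X^TMX$ is positive definite, so $P(t)/E$ increases on every interval where $P(t)_{EE}$ is nonsingular.

**Lemma 2.1.** *Let $\theta_j(F)=0$.*

(i) *If $F_{EE}$ is nonsingular and has $\nu$ positive eigenvalues, then $1\le j-\nu\le|R|$ and $\theta_{j-\nu}(F/E)=0$.*

(ii) *If $\|P(\lambda)-F\|_M\le e$, then $|\lambda_j(P)-\lambda|\le e$.*

*Proof.* The inertia of $F$ is the sum of those of $F_{EE}$ and $F/E$, which gives (i). The $j$th largest eigenvalues of $M^{-1/2}P(\lambda)M^{-1/2}$ and $M^{-1/2}FM^{-1/2}$ are $\lambda-\lambda_j(P)$ and $0$. Weyl's inequality gives (ii). $\square$

The next lemma describes a Newton step taken with inexact data. It involves the distance to the poles, but not the distance to other roots.

**Lemma 2.2.** *Let $\|P(\lambda)-F\|_M\le e$, $|c-\lambda|\le w$ and $\rho=e+w$. Suppose that all eigenvalues of $M_{EE}^{-1}F_{EE}$ have modulus at least $\Delta>\rho$. Then the Newton pencil* (3) *exists, and*

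$$\|P^+(\lambda)-F/E\|_{M^+}\le e+\frac{\rho^2}{\Delta},\qquad \|Xy-X_Fy\|_M\le\frac{\rho}{\Delta}\,\|y\|_{M^+}\quad\text{for all }y .$$

*Proof.* Put $G=P(c)-F$. Then $\|G\|_M\le\rho<\Delta$, so $P(c)_{EE}$ is nonsingular. Let $x=Xy$ and $z=x-X_Fy$. The vector $z$ is supported on $E$, and $\|x\|_M=\|y\|_{M^+}$. For every $u$ supported on $E$ we have $u^TFX_Fy=0=u^TP(c)x$, and hence

$$u^TFz=-u^TGx .$$

By hypothesis, some such $u$ with $\|u\|_M=1$ satisfies $u^TFz\ge\Delta\|z\|_M$. This proves the second inequality.

Taking $u=z$ now gives $|z^TFz|\le(\rho^2/\Delta)\|x\|_M^2$. Since $x^TFx=y^T(F/E)y+z^TFz$, we have

$$y^T\big(P^+(\lambda)-F/E\big)y=x^T(P(\lambda)-F)x+z^TFz ,$$

and the first inequality follows. $\square$

**Lemma 2.3.** *If an unknown $x\in[\varepsilon,2]$ can be compared with given numbers, then $O(L)$ comparisons and operations yield a number $D$ with $D\le x\le2D$.*

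*Proof.* The largest integer $j$ with $2^j\varepsilon\le x$ has $O(L)$ binary digits. Determine them in turn, using the numbers $2^{2^i}$ obtained by repeated squaring. $\square$

A *tree decomposition of width $r$* of a graph is a tree whose nodes, called bags, are sets of at most $r+1$ vertices. Every edge must lie in a bag, and the bags containing any given vertex must form a nonempty subtree. For bandwidth $r$, the bags $\{i,\dots,i+r\}$ will do. For fixed $r$, a decomposition can be found in linear time whenever one exists ([6]). The following lemma is a form of tree contraction ([21]).

**Lemma 2.4.** *Fix $r$, and let a graph on $n$ vertices be given with a tree decomposition of width $r$ and $O(n)$ bags. In $O(n)$ operations, the vertices can be arranged in a rooted forest with the following properties.*

(i) *Every edge of the graph joins a vertex to one of its ancestors.*

(ii) *The set $B(v)$ of proper ancestors of $v$ that are adjacent to $v$ or to a descendant of $v$ has at most $4(r+1)$ elements.*

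(iii) *Let $h(v)$ be the length of the longest downward path from $v$. The number of vertices with $h(v)\ge H$ is $O(n\gamma^H)$, where $\gamma<1$ depends only on $r$.*

*Proof.* By duplicating bags, we may assume that the tree has degree at most three. We merge bags into connected clusters, starting from single bags. In each round, consider the edges of the tree of clusters that have an end of degree at most two, and contract a maximal matching among them. The degrees remain at most three.

If there are $p\ge2$ clusters, more than half have degree at most two. At least $p/4$ edges are thus eligible, and each meets at most three others. A round therefore removes at least $p/16$ clusters, and the total work is linear.

Assign each vertex to the smallest cluster containing all its bags. This cluster is either a single bag or was formed by contracting an edge whose two bags contain the vertex. So each cluster receives at most $r+1$ vertices. Arrange these in a chain, and order the chains by inclusion of clusters.

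Adjacent vertices share a bag, so their clusters are nested, which gives (i). An element of $B(v)$ is either assigned to the cluster of $v$ or lies in both bags of one of the at most three edges leaving that cluster. This gives (ii). A vertex assigned in round $s$ has $h(v)<(s+1)(r+1)$, and $O(n(15/16)^s)$ clusters are formed from round $s$ on. This gives (iii). $\square$

## 3. BAND MATRICES AND BOUNDED TREEWIDTH

Let $P(t)=tM-K$ be a pencil of order $n$ with eigenvalues in $[-1,1]$, such as $tI-A$. Its graph joins two indices if the corresponding entry of $M$ or $K$ is nonzero. We assume that this graph is given as in Lemma 2.4, and we seek $\lambda=\lambda_k(P)$. Constants in this section depend only on $r$.

**3.1. Eliminating leaves.** Let $R$ be a set of indices that contains the ancestors of all its elements. Call a symmetric matrix on $R$ *sparse* if its nonzero off-diagonal entries occur only at pairs $\{v,u\}$ with $u\in B(v)$. Both $M$ and $K$ are sparse.

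If $E$ is a set of leaves of $R$, the $EE$ block of a sparse matrix is diagonal. Eliminating $v\in E$ changes only the entries in $B(v)\times B(v)$. If $u,u'\in B(v)$ and $u'$ is above $u$, then $u'\in B(u)$. Schur complements and Newton pencils therefore remain sparse, and are formed in $O(|R|)$ operations.

The bags $\{v\}\cup B(v)$, $v\in R$, form a tree decomposition of bounded width. By [14, Theorem 1], a symmetric matrix of order $p$, given with a decomposition of width $b$ and $O(p)$ bags, is diagonalized by congruence in $O(b^2p)$ operations, zero pivots included. A count on $R$ thus also costs $O(|R|)$.

**3.2. The nested Newton method.** The method keeps pencils $P_i(t)=tM_i-K_i$ on sets $R_0\supset R_1\supset\cdots\supset R_m$, together with indices $k_i$. Here $P_0=P$ and $k_0=k$. Each level $i\ge1$ has

- a set $E_i=R_{i-1}\setminus R_i$ of leaves of $R_{i-1}$;
- a lower bound $\Delta_i$ for the distance from $\lambda$ to its poles;
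- its own iterate $c_i$, with an error bound $w_i$.

The pencil $P_i$ is always the Newton pencil of $P_{i-1}$ at $c_i$, with $E_i$ eliminated. We define

$$u_i=2^{i+3}\frac{w_i}{\Delta_i},\qquad \eta_i=\frac{u_iw_i}{2},\qquad \eta=\max\{\varepsilon,\eta_1,\dots,\eta_m\},\qquad \lambda'=\lambda_{k_m}(P_m).$$

The number $\eta_i$ measures the error committed at level $i$. The number $\lambda'$ is accessed only through counts on the smallest pencil $P_m$. Starting with $m=0$, we repeat the following pass.

**(a) Median.** Give each leaf $v$ of $R_m$ the pole $d_v=(K_m)_{vv}/(M_m)_{vv}$ and the weight $2^{-h(v)}$, where $h$ refers to the original forest. Find a pole $\mu$ such that the leaves with $d_v\le\mu$, and those with $d_v\ge\mu$, each carry at least half the weight. If $|\lambda'-\mu|\le2^{m+10}\eta$, perform (b). Otherwise perform (c).

**(b) Newton step.** With $m+10$ bisection steps, find $c$ with $|c-\lambda'|\le\eta$. If $\eta=\varepsilon$, return $c$. Otherwise choose $i$ with $\eta_i=\eta$, set $c_i=c$ and $w_i=2\eta$, and recompute $P_i,\dots,P_m$.

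**(c) New level.** By Lemma 2.3, find $D$ with $D\le|\lambda'-\mu|\le2D$. If $\mu>\lambda'$, let $E_{m+1}$ consist of the leaves with $d_v\ge\mu$, and put $k_{m+1}=k_m$. If $\mu<\lambda'$, take the leaves with $d_v\le\mu$, and put $k_{m+1}=k_m-|E_{m+1}|$. Set

$$\Delta_{m+1}=D/8,\qquad w_{m+1}=2^{-m-8}D .$$

With $m+8$ bisection steps, find $c_{m+1}$ with $|c_{m+1}-\lambda'|\le w_{m+1}/2$. Form $P_{m+1}$ and increase $m$ by one.

Each outcome of the test in (a) brings progress. A median far from the root allows half the leaves, by weight, to be eliminated safely. A median close to the root nearly locates it, so that a Newton step can be completed cheaply.

**Theorem 3.1.** *Let $P$ be a pencil of order $n$ with eigenvalues in $[-1,1]$, whose graph is given with a tree decomposition of width $r$ and $O(n)$ bags. For every $k$, the nested Newton method returns $c$ with $|c-\lambda_k(P)|\le2\varepsilon$ after $O(nL)$ operations. The constant depends only on $r$.*

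*Proof.* We compare the computed pencils with exact elimination at $\lambda$. Define

$$F_0=P(\lambda),\quad N_0=M,\qquad F_i=F_{i-1}/E_i,\quad N_i=X_{F_{i-1}}^TN_{i-1}X_{F_{i-1}} .$$

These matrices do not depend on the iterates $c_i$. We claim that, before every pass and for $1\le i\le m$,

$$(4)\qquad |c_i-\lambda|\le w_i,\qquad u_i\le\tfrac12,\qquad \eta_j\le w_i\quad(j<i),$$

$$(5)\qquad |(F_{i-1})_{vv}|\ge2\Delta_i\,(N_{i-1})_{vv}\quad(v\in E_i),\qquad \theta_{k_i}(F_i)=0 .$$

*Consequences of the claim.* We first show by induction on $i$ that (4) and (5) imply the existence of $P_i$ and the bounds

$$(6)\qquad \|P_i(\lambda)-F_i\|_{M_i}\le e_i:=\sum_{j=1}^i2^{-j}\eta_j ,$$

$$(7)\qquad \prod_{j=1}^i(1-2^{-j-3})\le\frac{\|y\|_{N_i}}{\|y\|_{M_i}}\le\prod_{j=1}^i(1+2^{-j-3})\qquad(y\ne0).$$

Both are trivial for $i=0$. The products lie between $7/8$ and $8/7$, so (7) implies $\frac12N_i\preceq M_i\preceq2N_i$.

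Assume the bounds for $i-1$. By (5), $|(F_{i-1})_{vv}|\ge\Delta_i(M_{i-1})_{vv}$ for $v\in E_i$, and both matrices are diagonal on $E_i$. By (4), $e_{i-1}\le w_i$. Lemma 2.2 therefore applies with $\rho\le2w_i$, so that

$$\rho^2/\Delta_i\le2^{-i}\eta_i,\qquad \rho/\Delta_i\le2^{-i-3}.$$

Its first inequality gives (6). Its second shows that $\|X_{F_{i-1}}y\|_{M_{i-1}}/\|y\|_{M_i}$ differs from $1$ by at most $2^{-i-3}$. Since $\|y\|_{N_i}=\|X_{F_{i-1}}y\|_{N_{i-1}}$, this gives (7).

As $e_m\le\eta$, Lemma 2.1(ii) yields

$$(8)\qquad |\lambda'-\lambda|\le\eta .$$

Also, $\lambda'$ and $\mu$ are Rayleigh quotients of $P$ and lie in $[-1,1]$. This justifies the use of Lemma 2.3 in (c) and shows that $\Delta_i\le1$.

*Proof of the claim.* Initially there is nothing to prove. Step (b) does not affect (5). By (8), it gives $|c-\lambda|\le2\eta$, which is also the asserted accuracy on termination. The new $w_i$ equals $u_iw_i$, so $u_i$ is replaced by its square and $\eta_i$ decreases. The new $w_i=2\eta$ exceeds every $\eta_j$. Hence (4) is preserved.

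In step (c) we have $D>2^{m+9}\eta$, so $w_{m+1}>2\eta$. Together with (8) and $u_{m+1}=\frac12$, this gives (4) for the new level. For $v\in E_{m+1}$ we have $|\lambda'-d_v|\ge D$, while (6) and (8) give

$$\left|\frac{(F_m)_{vv}}{(M_m)_{vv}}-(\lambda'-d_v)\right|\le2\eta\le\frac D2 .$$

Thus $(F_m)_{vv}$ has the sign of $\lambda'-\mu$, and

$$|(F_m)_{vv}|\ge\tfrac12D\,(M_m)_{vv}\ge2\Delta_{m+1}(N_m)_{vv}.$$

Lemma 2.1(i) gives $\theta_{k_{m+1}}(F_{m+1})=0$ and shows that $R_{m+1}$ is not empty. This proves the claim.

*The sizes of the levels.* Let $n_m=|R_m|$ and $\Phi_m=\sum_{v\in R_m}2^{-h(v)}$. Every element of $R_m$ is a leaf of $R_m$ or an ancestor of one, and $h$ increases strictly along upward paths. The leaves therefore carry at least half of $\Phi_m$. Step (c) removes at least half of their weight, so $\Phi_m\le(3/4)^mn$. By Lemma 2.4(iii), for every $H$,

$$n_m\le2^H(3/4)^mn+O(n\gamma^H).$$

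The choice $H=\lceil m/4\rceil$ gives $n_m=O(n\gamma_1^m)$ for some $\gamma_1<1$. In particular, there are $O(\log n)$ levels.

*The cost.* After level $i$ has been chosen $s$ times in (b), we have $\eta_i\le u_i=2^{-2^s}$. A level is chosen only if $\eta_i>\varepsilon$, so each level is chosen at most $L$ times in the entire computation.

At most $mL+1$ passes are therefore made at depth $m$, and $P_j$ is formed at most $jL+1$ times, at a cost of $O(n_{j-1})$ each time. Lemma 2.3 is used at most once at depth $m$, at a cost of $O(Ln_m)$. The rest of a pass consists of $O(m+1)$ counts and a weighted median, which is found in linear time by repeated selection ([5]). The total is

$$O\Big(L\sum_{m\ge0}(m+1)^2n_m\Big)=O(nL).\qquad\square$$

*Remark.* For fixed $\varepsilon$, the bound is proportional to the size of the input. For fixed $n\ge2$, the factor $L$ cannot be reduced. Indeed, $t\,\mathrm{diag}(1,x)-\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ has eigenvalues $\pm x^{-1/2}$, and approximating $\sqrt x$ on $[1,2]$ to within $\varepsilon$ requires $\Omega(L)$ operations ([7]). We do not claim a lower bound of order $nL$.

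## 4. MATRICES WITH SMALL SEPARATORS

For two- and three-dimensional meshes, the last stages of an elimination are the most expensive, and removing leaves does not make counts cheaper. Instead, we locate an interval containing few eigenvalues and construct one small secular equation without poles in it.

Fix $\sigma$ with $1/\omega<\sigma<1$. A *dissection* of $A$ is a complete binary tree of height $H$ whose nodes carry disjoint, possibly empty, sets $S_v$ covering the indices. We require that $a_{ij}\neq0$ only if the nodes of $i$ and $j$ lie on a common path from the root. Let $V_v$ be the union of the sets in the subtree of $v$, and let $B_v$ be the set of indices outside $V_v$ that are adjacent to it. We also require, with a fixed $C$, that every node of height $h$ satisfies

$$(9)\qquad |S_v|+|B_v|\le C\,2^{\sigma h}.$$

*Notation.* We put $\bar n=2^H$ and $W=\bar n^{\omega\sigma}$. Then $n=O(\bar n)$, and $O(W)$ is the cost of nested dissection ([18]).

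Cubic grids have a dissection by coordinate planes with $\sigma=2/3$ and $\bar n=O(n)$. Planar graphs have one with $\sigma=1/2$ and $\bar n\le 2n$, found in $O(n\log^2n)$ operations by the following standard argument. Suppose $|V_v|\le2^h$, and order the $p$ vertices of $V_v\cup B_v$ by nested dissection. Any interval of this ordering is cut off from the rest by the $O(\sqrt p)$ separator vertices at or above its two ends. By sliding an interval of half the length, we find one that contains half of $V_v$ and half of $B_v$, up to $O(1)$ vertices. Put the cutting vertices that lie in $V_v$, and $O(1)$ others, into $S_v$. The children $u$ then have $|V_u|\le2^{h-1}$ and $|B_u|\le\frac12|B_v|+O(\sqrt p)$, and (9) follows by induction for large $C$.

For dense matrices of order $p$, we use deterministic $O(p^\omega)$ algorithms for inverses and bases of kernels and complements ([15]), for diagonalization by congruence ([11]), and for the characteristic polynomial ([22]).

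**4.1. A small secular equation.** Restrictions to subspaces are understood below as restrictions of quadratic forms.

**Lemma 4.1.** *A count for $tI-A$ costs $O(W)$ operations.*

*Proof.* Process the nodes from the leaves up. At $v$, diagonalize the block formed by $S_v$ and the variables passed up by the children, and eliminate the nonzero pivots. The remaining variables have a zero diagonal block and are coupled only to $B_v$. After a change of basis, all but at most $|B_v|$ of them have zero rows. Record those as zeros in the inertia and pass the others up. All matrices at height $h$ have order $O(2^{\sigma h})$, so the cost is $\sum_hO(2^{H-h}2^{\omega\sigma h})=O(W)$. $\square$

**Lemma 4.2.** *Let $[\alpha,\beta]$ contain $q$ eigenvalues of $A$. In $O(W)$ operations one can determine, in factored form, a splitting $\mathbb R^n=\mathcal E\oplus\mathcal R$ with $\dim\mathcal R\le2q$, such that $tI-A$ is nonsingular on $\mathcal E$, with known inertia, for all $t\in[\alpha,\beta]$. If $q=O(\bar n^\sigma)$, the Newton pencil at any $c\in[\alpha,\beta]$ can be formed in $O(W)$ operations.*

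*Proof.* Again we work from the leaves up. At $v$, let $\mathcal U$ be the sum of $\mathbb R^{S_v}$ and the subspaces passed up by the children. Let $\mathcal E'$ be the sum of the subspaces eliminated below $v$. By induction, and because the two subtrees are not coupled, $tI-A$ is nonsingular on $\mathcal E'$ throughout $[\alpha,\beta]$. Its Schur complement $G(t)$ on $\mathcal U$ is therefore defined and increasing there.

Choose subspaces $\mathcal U_+$ and $\mathcal U_-$ of maximal dimension on which $G(\alpha)$ is positive definite and $G(\beta)$ is negative definite, respectively. For every $t\in[\alpha,\beta]$, $G(t)$ is positive definite on $\mathcal U_+$ and negative definite on $\mathcal U_-$. It is thus nonsingular, with known inertia, on $\mathcal E_v=\mathcal U_+\oplus\mathcal U_-$. We eliminate $\mathcal E_v$, which continues the induction.

Let $\mathcal Z_v$ be a complement of $\mathcal E_v$ in $\mathcal U$. If $\dim\mathcal Z_v<4|B_v|$, pass $\mathcal Z_v$ up. Otherwise, as always happens at the root, *retain* it as a summand of $\mathcal R$. Then $\dim\mathcal U=O(2^{\sigma h})$ at height $h$. Carrying the Schur complements at $\alpha$ and $\beta$ through the tree, without the retained variables, costs $O(W)$.

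To bound $\dim\mathcal R$, let $Q(\mathcal V)$ be the number of eigenvalues in $[\alpha,\beta]$ of the pencil restricted to a subspace $\mathcal V$. By interlacing, passing to a subspace of codimension $p$ changes $Q$ by at most $p$. Additivity of inertia gives

$$Q(\mathcal E'\oplus\mathcal U)=\dim\mathcal U-\dim\mathcal U_+-\dim\mathcal U_-=\dim\mathcal Z_v,\qquad Q(\mathcal E'\oplus\mathcal E_v)=0 .$$

Let $\mathcal V$ be the span of all variables not yet retained, including those already eliminated. Initially $Q(\mathcal V)=q$. When $v$ is reached,

$$\mathcal V=(\mathcal E'\oplus\mathcal U)\oplus\mathbb R^{B_v}\oplus\mathcal V',$$

where $\mathcal V'$ is supported outside $V_v\cup B_v$ and so is not coupled to the first summand. Hence $Q(\mathcal V)\ge\dim\mathcal Z_v+Q(\mathcal V')-|B_v|$. If $\mathcal Z_v$ is retained, the new value of $Q(\mathcal V)$ is at most $Q(\mathcal V')+|B_v|$. The decrease is at least

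$$\dim\mathcal Z_v-2|B_v|\ge\tfrac12\dim\mathcal Z_v .$$

Since $Q\ge0$, we obtain $\dim\mathcal R\le2q$.

To form the Newton pencil, repeat the elimination at $c$, carrying first derivatives and the retained variables. If $z_v$ variables are retained in the subtree of a node of height $h$, the work at that node is $O(2^{\omega\sigma h}+z_v^22^{(\omega-2)\sigma h})$. The $z_v$ at any one height sum to at most $2q$. The total is $O(W+q^2\bar n^{(\omega-2)\sigma})=O(W)$. $\square$

**4.2. Locating and solving the equation.** To find a suitable interval, we apply the method recursively to a few eigenvalues of each of the smaller pieces of the dissection.

**Theorem 4.3.** *Let $A$ be symmetric with $\|A\|_2\le1$, given with a dissection satisfying* (9), *where $1/\omega<\sigma<1$. For every fixed $\delta>0$ and every $k$, the $k$th eigenvalue $\lambda$ of $A$ can be computed to within $\varepsilon$ in*

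$$O\big(\bar n^{\omega\sigma}L+\bar n^{1+\delta}L^2\big)$$

*operations. In particular, $O(\bar n^{\omega\sigma}L)$ operations suffice if $\varepsilon\ge2^{-n}$.*

*Proof. Locating an interval.* Let $j_0\ge1$ be a constant, to be chosen below. Starting from $[\alpha,\beta]=[-1,1]$, we perform rounds $j=0,\dots,H-j_0$, stopping early if $\alpha>\beta$. We maintain

$$(10)\qquad \alpha-3\varepsilon\le\lambda\le\beta+3\varepsilon .$$

In round $j$, delete the indices belonging to nodes of height greater than $j$, and let $s$ be their number. What remains is a direct sum $A_j$ of $2^{H-j}$ blocks, each with a dissection of height $j$. Put

$$g=\lceil2^{\sigma j}\rceil,\qquad \tau_j=2^{H-j}g+s .$$

By (9), $\tau_j=O(2^{H-j}g)$. We shall show that after the round, $[\alpha,\beta]$ contains at most $4\tau_j$ eigenvalues of $A$. Before the round it then contains $O(2^{H-j}g)$ eigenvalues of $A$, which is also true for $j=0$. By interlacing, the same holds for $A_j$.

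Counts on each block give the indices of its eigenvalues in $[\alpha,\beta]$, as well as the number $a$ of eigenvalues of $A_j$ below $\alpha$. In each block, select the $g$th, $2g$th, … of its eigenvalues in the interval. Let $y_1\le\dots\le y_p$ be all the selected values. Then $p\le C_12^{H-j}$, with $C_1$ independent of $j_0$. Compute them recursively to within $\varepsilon$. The $i$th smallest computed value $\hat y_i$ satisfies $|\hat y_i-y_i|\le\varepsilon$.

A block with $l$ selected values below $y_i$ has fewer than $(l+1)g$ eigenvalues in $[\alpha,y_i)$. Writing $\#$ for a number of eigenvalues of $A$, we therefore obtain from interlacing

$$(11)\qquad \#\{\le y_i\}\ge a+ig,\qquad \#\{<y_i\}\le a+ig+\tau_j .$$

In the same way, $\#\{<\alpha\}\ge a$ and $\#\{\le\beta\}\le a+pg+\tau_j$.

Let $i$ be the largest index in $\{1,\dots,p\}$ with $a+ig+\tau_j<k$. Then $y_i\le\lambda$, and we replace $\alpha$ by $\hat y_i+2\varepsilon>y_i$. If there is no such index, put $i=0$ and keep $\alpha$. Similarly, let $i'$ be the smallest index in $\{1,\dots,p\}$ with $a+i'g\ge k$. Then $\lambda\le y_{i'}$, and we replace $\beta$ by $\hat y_{i'}-2\varepsilon<y_{i'}$. If there is none, put $i'=p+1$ and keep $\beta$.

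This preserves (10). By (11), a nonempty new interval contains at most $(i'-i)g+\tau_j$ eigenvalues. If $i'-i\ge2$, then

$$a+(i'-1)g<k\le a+(i+1)g+\tau_j .$$

So in every case $(i'-i)g\le\tau_j+2g\le3\tau_j$, which gives the bound $4\tau_j$.

*Newton's method.* After the rounds, we test whether $\alpha+\varepsilon<\lambda<\beta-\varepsilon$. If not, (10) places $\lambda$ in a known interval of length $4\varepsilon$, and one more count finishes the computation.

Otherwise apply Lemma 4.2, with $q=O(\bar n^\sigma)$ and a constant depending on $j_0$. By Lemma 2.3, $O(L)$ counts give $D$ with

$$D\le\min(\lambda-\alpha,\beta-\lambda)\le2D ,$$

and two more give $c$ with $|c-\lambda|\le w=D/4$.

In a basis adapted to $\mathcal E\oplus\mathcal R$, Lemma 2.2 applies with $F=\lambda I-A$, $e=0$ and $\Delta=D$. By Lemma 2.1, an eigenvalue of known index of the Newton pencil at $c$ lies within $w^2/D$ of $\lambda$. We compute it to within $w^2/D$, take the result as the new $c$, and replace $w$ by $2w^2/D$. This squares $2w/D$, so $w\le\varepsilon$ after at most $L$ steps.

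Each small eigenvalue problem is solved as follows. Its characteristic polynomial costs $O(q^\omega)$ operations and has all its zeros in $[-1,1]$. From a polynomial with only real zeros, the Euclidean algorithm yields the diagonal and the squared off-diagonal entries $b_l^2$ of a symmetric tridiagonal matrix with that characteristic polynomial ([27]). This takes $O(q^2)$ operations. To avoid square roots, apply the congruence by $\mathrm{diag}(x_l)$, where $x_1=1$ and $x_{l+1}=b_l/x_l$, or $x_{l+1}=1$ if $b_l=0$. The resulting tridiagonal pencil involves only the squares. The required error is at least $\varepsilon^2$, so Theorem 3.1 finishes in $O(qL)$ operations.

*The cost.* Let $T(H)$ be the largest cost for height $H$. The counts and selections in all rounds take $O(W)$ operations. Hence

$$T(H)\le C_1\sum_{j=0}^{H-j_0}2^{H-j}\,T(j)+C_2\,U(H),\qquad U(H)=2^{\omega\sigma H}L+2^{(1+\delta)H}L^2,$$

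where only $C_2$ depends on $j_0$. Since $\omega\sigma>1$ and $\delta>0$, we can fix $j_0$ so that $C_1\sum_{j\le H-j_0}2^{H-j}U(j)\le\frac12U(H)$. Induction gives $T(H)\le2C_2U(H)$. For the last assertion, take $\delta<\omega\sigma-1$ and note that $L=O(\log\bar n)$. $\square$

## 5. THE MIDDLE WAY

We now consider (1) with $d_1<\dots<d_n$ and all $\zeta_j\ne0$. Fix $i<n$, and let $t^*$ be the root in $J=(d_i,d_{i+1})$. At $s\in J$, the middle way interpolates the terms with $j\le i$ to first order by $a+b/(d_i-t)$, and the others by $a'+b'/(d_{i+1}-t)$. The resulting function $f_s$ increases from $-\infty$ to $+\infty$ on $J$. Its root $\Gamma(s)$ is the next iterate.

The iterates may pass from one side of the root to the other, so a one-sided comparison with Newton's method is not available. We exclude cycles of length two instead. This idea goes back to Coppel ([9]), and a related criterion for Newton's method is given in [29].

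**Theorem 5.1.** *The middle way, without safeguards, converges to $t^*$ from every point of $J$.*

*Proof.* The interpolation can be carried out term by term. Let $g(t)=\zeta_j^2/(d_j-t)$, and let $g_s$ be its interpolant at $s$, with pole $p\in\{d_i,d_{i+1}\}$. Direct computation gives, for $s,t\in J$,

$$g_s(t)-g(s)=\kappa\,\big(g(t)-g(s)\big),\qquad \kappa=\frac{(p-s)(d_j-t)}{(p-t)(d_j-s)}>0 .$$

Exchanging $s$ and $t$ replaces $\kappa$ by $1/\kappa$. Therefore

$$g_s(t)-g_t(s)=(\kappa+\kappa^{-1}-1)\big(g(t)-g(s)\big).$$

Since $\kappa+\kappa^{-1}\ge2$, summing over $j$ yields

$$(12)\qquad f_s(t)-f_t(s)\ge f(t)-f(s)>0\qquad(s<t).$$

The map $\Gamma$ is continuous, and $\Gamma(s)-s$ has the sign of $t^*-s$. We may assume that no iterate equals $t^*$.

We claim that the iterates to the left of $t^*$ form an increasing sequence. This is clear for consecutive iterates. Otherwise, let $s<t^*$ be followed by a run of iterates to the right of $t^*$, the last of which is $t$. The run decreases, so $t\le\Gamma(s)$ and $f_s(t)\le0$. By (12), $f_t(s)<0$, which means that $\Gamma(t)>s$. This proves the claim. In the same way, the iterates to the right of $t^*$ decrease.

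If the iterates eventually stay on one side, they converge to a fixed point of $\Gamma$ in $J$, which must be $t^*$. Otherwise, the two subsequences have limits $s\le t^*\le t$ in $J$. Continuity gives $\Gamma(s)=t$ and $\Gamma(t)=s$, so that $f_s(t)=f_t(s)=0$. By (12), $s=t=t^*$. $\square$

The order of convergence is then at least two, by the local analysis in [20].
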